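\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\usepackage[shortlabels]{enumitem}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\toll}{toll}
\DeclareMathOperator{\len}{len}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Limits of Adaptive Recovery of Geodesic Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\M$ be a $d$-dimensional geodesic probability space whose distances are seen only through noise and an unknown bilipschitz link. Fefferman, Marty and Ren recover these distances on a dense sample, and ask whether recovery can be made adaptive. How much could adaptivity save? An $\eps$-net has about $\eps^{-d}$ points and a geodesic metric is determined locally, so one might hope to reach error $\eps$ with about $\eps^{-d-2}$ measurements.

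Our first result rules this out for every $d\ge3$. Put $\beta_d=2d-3+\frac2{d+1}$. Every adaptive scheme needs $\eps^{-\beta_d-2+o(1)}$ measurements, even on a Euclidean ball with a smooth conformal factor $1-o(1)$, and even if the link and the coordinates of all points are known. The reason is geometric: such a metric can store $\eps^{-\beta_d+o(1)}$ independent bits in its distances at resolution $\eps$.

Our second result shows that these exponents are correct to within less than $1$. A coarse-to-fine scheme recovers any Ahlfors $d$-regular geodesic space from $\tO(\eps^{-2d})$ measurements, and the Gromov--Hausdorff entropy of these spaces is $\tO(\eps^{-2d+2})$. Under a curvature bound the scheme does attain $\tO(\eps^{-d-2})$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $(\M,\dist,\mu)$ be a geodesic probability space of diameter $1$ and dimension $d$. We may draw points from $\mu$ and measure the distance between two of them. A measurement has noise of constant size, and its mean is $F(\dist(x,y))$ for an unknown increasing function $F$. We want all distances in an $\eps$-dense set, up to error $\eps$.

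This problem has been studied both as a question of manifold reconstruction \cite{FILN20} and as a question about random geometric graphs \cite{HJM25,HJM26a}. Those papers assume bounded curvature. Fefferman, Marty and Ren \cite{FMR25} replace curvature by two conditions on $\mu$, and recover the distances in any geodesic space that satisfies them. In all of these works the measured pairs are fixed in advance. The last open question of \cite{FMR25} asks for an adaptive version, in which coarse information guides the search at finer scales.

There is reason to expect a large saving. A general metric on $\eps^{-d}$ points has about $\eps^{-2d}$ free parameters. A geodesic metric, however, is generated by its short distances, and a net has only about $\eps^{-d}$ neighboring pairs. At $\eps^{-2}$ measurements per pair, this suggests a total of $\eps^{-d-2}$, provided that one can stop errors from accumulating along paths.

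In this paper we show that this count is attainable under a curvature bound, and that it fails under the hypotheses of \cite{FMR25}. There, in every dimension, locality lowers the exponent $2d$ by less than $3$.

\subsection{Results and Interpretation}

We use three conditions. The first two are those of \cite{FMR25}, and the third makes $d$ the exact dimension.
\begin{enumerate}[label=(A\arabic*)]
\item $\mu(B(x,r))\ge cr^d$ for all $x$ and $0<r\le1$.
\item If $\dist(x,y)\ge4\eps$, then $\mu\{z:|\dist(x,z)-\dist(y,z)|\ge\frac14\dist(x,y)\}\ge\kappa$.
\item $\mu(B(x,r))\le c^{-1}r^d$ for all $x$ and $r>0$.
\end{enumerate}

An \emph{adaptive scheme} draws a finite i.i.d.\ sample $X$ from $\mu$, of any size, and sees only the labels of the points. It then makes at most $Q$ measurements, choosing each pair in light of the earlier answers. Pairs may be repeated. Given $X$ and the past, the answer for $(x,y)$ has mean $F(\dist(x,y))$ and centered subgaussian norm at most $C_1$, where $F$ is increasing and $C$-bilipschitz. The scheme outputs a subset $X'\subset X$ and estimates of all distances in $X'$. It \emph{succeeds} if $X'$ is $\eps$-dense and every estimate is within $\eps$ of the truth.

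Let $\B\subset\R^d$ be the closed ball of radius $1/2$ about the origin, and put
\[
\beta_d=\frac{(d-1)(2d+1)}{d+1}=2d-3+\frac2{d+1}.
\]
The notation $\tO$ hides powers of $|\log\eps|$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge3$, $\eta>0$ and $0<\eps<\eps_0(d,\eta)$. There is a finite family of smooth Riemannian metrics $\varphi^2|dx|^2$ on $\B$, with $1-2|\log\eps|^{-3}\le\varphi\le1$, such that the following hold.
\begin{enumerate}[(a)]
\item Each member has diameter $1$. With $\mu$ the normalized Lebesgue measure, it satisfies (A1)--(A3) with $c$ and $\kappa$ depending only on $d$.
\item Let $F(t)=t$ and let the noise be independent standard Gaussian. Any adaptive scheme that succeeds on each member with probability at least $1/2$ has
\[
Q\ge\eps^{-\beta_d-2+\eta}.
\]
This remains true if the scheme is told the family and the coordinates of its sample, and may measure any two points of $\B$.
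\end{enumerate}
\end{theorem}

\begin{remark}
We verify (A2) for all pairs at distance at least $\eps^2$. Thus the main theorem of \cite{FMR25} applies to the family even after $\eps$ is reduced to absorb the logarithm in its error bound.
\end{remark}

In the language of travel times, the examples are isotropic media whose wave speed is almost constant. They depend on $\eps$, and their curvature is not uniformly bounded. The next result shows that this is necessary.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $d\ge2$, and let $\M$ be a geodesic probability space of diameter $1$ satisfying (A1) and (A3). There is an adaptive scheme, which does not know $F$, that succeeds with probability at least $0.9$ and has
\begin{enumerate}[(a)]
\item $Q=\tO(\eps^{-2d})$ in general;
\item $Q=\tO(\eps^{-d-2})$ if $\M$ is a closed Riemannian manifold with $|\mathrm{Sec}|\le\Lambda^2$.
\end{enumerate}
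The constants depend on $d,c,C,C_1$, and in (b) on $\Lambda$.
\end{theorem}

So under (A1)--(A3) the optimal exponent lies between $2d-1+\frac2{d+1}$ and $2d$. We do not determine it exactly. For $d=3$ it lies between $5.5$ and $6$, whereas $5$ suffices under a curvature bound. For $d=10$ it exceeds $19$, whereas $12$ suffices under a curvature bound.

The obstruction is present even without noise. Let $\mathcal G_d$ be the class of compact geodesic spaces of diameter $1$ that carry a measure satisfying (A1) and (A3), with $c$ as in Theorem~\ref{thm:lower}. Let $H(\eps)$ be the binary logarithm of the least number of open Gromov--Hausdorff $\eps$-balls that cover $\mathcal G_d$. Let $E(\eps)$ be the least $E$ such that every member is at Gromov--Hausdorff distance less than $\eps$ from the vertex set of a weighted graph with at most $E$ edges.

\begin{theorem}[Incompressibility]\label{thm:entropy}
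For $d\ge3$, both $H(\eps)$ and $E(\eps)$ are at least $\eps^{-\beta_d+o(1)}$ and at most $\tO(\eps^{-2d+2})$.
\end{theorem}

For example, the travel times of a nearly homogeneous three-dimensional medium can require $\eps^{-7/2+o(1)}$ bits at resolution $\eps$, although the medium has only about $\eps^{-3}$ cells of that size.

\subsection{Methods and Intuition}

\subsubsection{One Bit per Wire}
We run many disjoint curves, called wires, across a box, and make travel along them slightly faster than elsewhere. Each wire carries one bit, which lengthens it by $20\eps$. If every wire is a shortest path for every choice of the bits, then each bit can be read from one distance.

The difficulty is crowding. We need far more wires than there are $\eps$-cells, so the spacing between wires is much smaller than $\eps$. A competing path can afford polynomially many changes of wire in order to avoid one surcharge.

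\subsubsection{Dividing a Sum between Position and Length}
At scale $\eps$ the wires follow routes in a layered graph. Each route uniquely minimizes a sum of integer weights. If the weights are turned into lengths, the margin of uniqueness is far below $\eps$. If the sum is stored as a coordinate, it uses up space. We therefore store the sum only modulo an integer $Z$, and also charge for it in length. A detour that returns to the route must then exceed the minimum by at least $Z$. The value $Z\approx\eps^{-(d-1)/(d+1)}$ makes this excess cost about $\eps$, and leaves room for about $\eps^{-2(d-1)}/Z\approx\eps^{-\beta_d}$ routes.

\subsubsection{Keeping Wires Apart}
Many wires follow each edge of the graph. We give them small offsets, arranged so that wires which can stay together for a long time are far apart. Where two bundles merge, a path might use one bundle to cross the other cheaply. We prevent this by taking the offsets in a Cantor set of almost full dimension and merging the bundles through its gaps. An explicit Lipschitz potential then excludes all competing paths at once.

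\subsubsection{Hubs}
For the upper bounds, a geodesic segment of length $r$ passes within $\eps$ of a point of a random set of size $\tO(r^{-1}\eps^{1-d})$. It is enough to measure distances of order $r$ within this set, at each dyadic $r$. Under a curvature bound one may miss the geodesic by $\sqrt{r\eps}$, so far fewer points are needed.

\subsection{Comparison with Previous Methods}

Table~\ref{tab} lists the closest results. The earlier ones bound the number $N$ of sample points when every pair is measured once.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Paper & Space & Pairs & Bound\\
\midrule
\cite{FMR25} & geodesic, (A1)--(A2) & all & $N=\tO(\eps^{-2d-2})$\\
\cite{HJM26a} & bounded geometry & all & $N=\tO(\eps^{-(d+5)/2})$\\
\cite{HJM26b} & finite, lower mass bound & all & $N\gtrsim\eps^{-d-2}$\\
This paper & geodesic, (A1)--(A3) & adaptive & $\eps^{-\beta_d-2+o(1)}\le Q\le\tO(\eps^{-2d})$\\
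This paper & bounded curvature & adaptive & $Q=\tO(\eps^{-d-2})$\\
\bottomrule
\end{tabular}
\caption{Recovery to error $\eps$. The sample in the second row need not be $\eps$-dense.}\label{tab}
\end{table}

The lower bound of \cite{HJM26b} uses equidistant points, which do not form a geodesic space. For manifolds, a lower bound on the error of order $N^{-O(1/d)}$ appears in \cite{HJM25}, and a lower bound on the round sphere is announced in \cite{FMR25}. We know of no earlier lower bound for adaptive recovery of geodesic spaces beyond the count $\eps^{-d-2}$. Our upper bounds use (A3) and repeated measurements, neither of which is assumed in \cite{FMR25}. Concerning compression, general finite metrics need quadratically many bits \cite{IW17}, while the Euclidean plane is within bounded additive error of a graph with bounded degrees and pinched edge lengths \cite{BI15}.

Several ideas come from graph algorithms. Storing one bit for each of many unique shortest paths is the method of Abboud and Bodwin \cite{AB17}. Our layered graph is a variant of the one of Vassilevska Williams, Xu and Xu \cite{VXX24}, who simplified a construction of Bodwin and Hoppenworth \cite{BH23}. The bit-reversed weights, the threshold rule for routes and the coordinate recording the sum all come from \cite{VXX24}. We add the reduction modulo $Z$, the offsets, the drawing in $\R^d$ and the potential. These allow overlapping routes to carry independent bits in a space of fixed dimension.

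In the upper bounds, the random hubs follow \cite{UY91}, and nested samples were used for additive approximation in \cite{TZ06}. The ruler is adapted from \cite{FMR25}. Recovery of a geodesic metric by repeated midpoints appears earlier in \cite{LG15}.

\subsection{Outline of paper}
Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:wires} constructs the examples and proves Theorem~\ref{thm:lower}. Section~\ref{sec:upper} proves Theorems~\ref{thm:upper} and~\ref{thm:entropy}, and Section~\ref{sec:end} lists open questions. The appendices verify (A1)--(A3) and prove two routine lemmas.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm and $|\cdot|_1$ for the $\ell^1$ norm.

\subsection{Probability}

\begin{theorem}[Fano's inequality; see \cite{CT06}]\label{thm:fano}
Let $\sigma$ be uniform on $\{0,1\}^W$, and let the data have law $\mathbb P_\sigma$. For any law $\mathbb P_*$, an estimator recovers $\sigma$ with probability at most
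\[
\frac{\max_\sigma\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_*)+\log2}{W\log2}.
\]
\end{theorem}

A set of measure $p$ is missed by $N$ independent points with probability at most $e^{-pN}$. Under (A1), a maximal $r/2$-separated set has $O(r^{-d})$ points. Hence $N$ independent points are $r$-dense except with probability $O(r^{-d})e^{-c(r/2)^dN}$.

\subsection{Length Metrics}

For a positive Borel function $\varphi$, let $\dist_\varphi(x,y)$ be the infimum of $\int\varphi\,ds$ over Lipschitz curves in $\B$ from $x$ to $y$. The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $0<\lambda<1/10$. Let $\varphi^0:\R^d\to[1-2\lambda,1]$ be lower semicontinuous and equal to $1$ outside a compact set. For every neighborhood of that set and every $\eps>0$, there is a smooth $\varphi:\R^d\to[1-2\lambda,1]$, equal to $1$ outside the neighborhood, with $\sup|\dist_\varphi-\dist_{\varphi^0}|\le\eps$.
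\end{lemma}

\begin{lemma}[Normal displacement]\label{lem:jacobi}
Let $g$ be a unit-speed geodesic in a complete manifold with $|\mathrm{Sec}|\le\Lambda^2$. Let $V,V'$ be normal to $g$ at $g(0),g(\Delta)$, with norms at most $\rho\le\Delta\le1$. Then $\dist(\exp V,\exp V')\le\Delta+O_\Lambda(\rho^2/\Delta)$.
\end{lemma}

\section{Wire Metrics}\label{sec:wires}

Theorem~\ref{thm:lower} follows from a deterministic statement.

\begin{theorem}\label{thm:family}
Let $d\ge3$, $\eta>0$ and $0<\eps<\eps_0(d,\eta)$. There are a set $\W$ with $|\W|\ge\eps^{-\beta_d+\eta}$, points $P_w,P'_w\in\B$ and numbers $D_w$ for $w\in\W$, and smooth functions $1-2|\log\eps|^{-3}\le\varphi_\sigma\le1$ for $\sigma\in\{0,1\}^\W$, such that the distances $\dist_\sigma=\dist_{\varphi_\sigma}$ satisfy:
\begin{enumerate}[(i)]
\item the conclusion of Theorem~\ref{thm:lower}(a);
\item $|\dist_\sigma(P_w,P'_w)-D_w-20\eps\sigma_w|\le\eps$ for all $\sigma$ and $w$;
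\item $\sup|\dist_\sigma-\dist_{\sigma'}|=O(\eps)$ for all $\sigma,\sigma'$, with an absolute constant.
\end{enumerate}
\end{theorem}

The construction depends on an integer $B\ge2$, a power of two $m\ge2$, and a number $0<\lambda<1/10$. They are chosen in Section~\ref{sec:choice}. Put
\begin{gather*}
s=d-1,\qquad L=m^d=2^n,\qquad Z=m^s,\qquad R=15n,\qquad h=\frac{4(s+2)m}{\lambda},\\
K=4^s,\qquad M=8KB,\qquad \alpha=\frac{\log M}{\log B}>1,\qquad \omega=\frac1{2KM}.
\end{gather*}
Implied constants may depend on $d$ and $B$. For a small constant $\theta=\theta(d,B)\in(0,1)$, fixed in Proposition~\ref{prop:short}, we also take
\begin{equation}\label{eq:prices}
\gamma=\frac{\theta\lambda}{Z},\qquad 0<\xi\le\frac{\theta\lambda}{17nL^\alpha}.
\end{equation}
Note that $\gamma L=\theta\lambda m$ and $17\xi L\le\gamma Z=\theta\lambda$.

\subsection{Routes}

For $0\le t<L$, let $\rev(t)$ be obtained by reversing the $n$ binary digits of $t$, and put $c_t=2\rev(t)+1$. The vertices of layer $t\in\{0,\dots,L\}$ are the triples $(t,x,z)$ with $x\in\Z^s$ and $z\in\Z/Z\Z$. For $t<L$ and each \emph{step} $b\in\{0,1\}^s$ there is an edge
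\[
(t,x,z)\longrightarrow(t+1,\;x+b,\;z+c_t|b|_1).
\]

A \emph{route} has a \emph{slope} $p\in\{0,\dots,L-1\}^s$ and a first vertex $(0,x_0,z_0)$ with $x_0\in(R\Z\cap[0,L))^s$. From layer $t$ it takes the step whose $i$th coordinate is $1$ exactly when $\rev(t)<p_i$. A route is determined by its slope and any one of its vertices. The set $\W$ of routes has size
\begin{equation}\label{eq:count}
|\W|\ge L^s\,(L/R)^s\,Z=R^{-s}m^{(d-1)(2d+1)}.
\end{equation}
Given $\sigma\in\{0,1\}^\W$, a route $w$ that takes the step $b$ from layer $t$ pays
\[
\toll_w(t)=\gamma c_t|b|_1+\xi\sigma_w.
\]

The next lemma says that the routes of another slope meet a given route only in short, widely spaced bursts.

\begin{lemma}\label{lem:saw}
Fix a route $w$ of slope $p$, and a slope $q\ne p$. There is a function $S_q:\{0,\dots,L\}\to[0,8L/\|q-p\|]$ such that, for all $t<L$, we have $S_q(t+1)-S_q(t)\ge-1/n$. Moreover, $S_q(t+1)-S_q(t)=2$ whenever some route of slope $q$ meets $w$ in layer $t$.
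\end{lemma}

\begin{proof}
Choose $i$ with $|q_i-p_i|=\|q-p\|=:k$. Let $I$ consist of the $k$ integers in $[\min(p_i,q_i),\max(p_i,q_i))$, and put $D(t)=\#\{\tau<t:\rev(\tau)\in I\}$. Up to sign, $D(t)$ is the difference between the $i$th displacements of routes of slopes $p$ and $q$. Call $t$ \emph{marked} if $R$ divides $D(t)$. First vertices have coordinates divisible by $R$, so a meeting can occur only at a marked $t$.

Let $k'$ be the largest length of a dyadic interval contained in $I$. Then $k<4k'$, so $I$ meets at most five dyadic intervals of length $k'$. The preimage of each under $\rev$ is a residue class modulo $\nu=L/k'<4L/k$. Hence $D$ grows by at least $1$ and at most $5$ over any $\nu$ consecutive steps. The marked layers therefore form runs of at most $\nu$ layers. Between two runs $D$ grows by $R$, so there are at least $(R/5-1)\nu\ge2n\nu$ unmarked layers.

Put $S_q(0)=0$. Let $S_q(t+1)=S_q(t)+2$ if $t$ is marked, and $S_q(t+1)=\max(0,S_q(t)-1/n)$ otherwise. Then $S_q$ returns to $0$ between runs, so $S_q\le2\nu$.
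\end{proof}

\subsection{Offsets}

Define the Cantor set
\[
\C=\Big\{\sum_{j\ge1}2Ka_jM^{-j}:a_j\in\{0,\dots,B-1\}\Big\}\subset[0,1/3].
\]
For $j\ge1$ we have $M^j(\Z+\C-\C)\subset2K\Z+[-\frac13,\frac13]$. Consequently
\begin{equation}\label{eq:gap}
|u+kM^{-j}|\ge\tfrac23M^{-j}\qquad\text{for }u\in\Z+\C-\C,\quad k\in\Z,\quad0<|k|<K.
\end{equation}

The \emph{offset} $o(p)\in\C^s$ of a slope $p$ is defined coordinatewise. If the fractional part of $p_i\sqrt2$ has base $B$ expansion $\sum a_jB^{-j}$, then $o(p)_i=\sum2Ka_jM^{-j}$.

\begin{lemma}\label{lem:offset}
If $p\ne q$, then $\|o(p)-o(q)\|\ge M^{-1}(4\|p-q\|)^{-\alpha}$.
\end{lemma}

\begin{proof}
Choose $i$ with $k=|p_i-q_i|\ge1$. If $l$ is the integer nearest to $k\sqrt2$, then $|k\sqrt2-l|=|2k^2-l^2|/(k\sqrt2+l)\ge1/(4k)$. So if the two expansions first differ in digit $j$, then $B^{1-j}\ge1/(4k)$. The $i$th coordinates of the offsets differ by at least $(2K-\frac13)M^{-j}\ge M^{-1}(B^{1-j})^\alpha$.
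\end{proof}

\subsection{Drawing the Routes}

We first show how to move $K$ copies of $\Z^s+\C^s$ through one another. This step needs $s\ge2$.

\begin{lemma}[Merging Lemma]\label{lem:merge}
Let $u_1,\dots,u_K\in\Z^s$ satisfy $\|u_k\|\le4m$. There are paths $f_k:[0,1]\to\R^s$ from $0$ to $u_k$, of speed at most $4(s+2)m$, which are piecewise linear on compact subsets of $(0,1)$ and have the following properties. For $a,a'\in\Z^s$, $o,o'\in\C^s$, indices $k,k'$ and $\tau\in[0,1]$, put
\[
\Delta=(a+f_k(\tau)+o)-(a'+f_{k'}(\tau)+o').
\]
\begin{enumerate}[(a)]
\item $\|\Delta\|\ge\omega\|o-o'\|$.
\item $\|\Delta\|\ge\omega$, unless $a=a'$ or $a+u_k=a'+u_{k'}$.
\item The $i$th coordinate of $f_k$ stays in $[\min(0,u_{k,i}),\max(0,u_{k,i})+\frac18]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the plane of the first two coordinates, let $\psi$ be the infinite staircase from $0$ to $(M^{-1},M^{-1})$ made of the segments
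\[
(M^{-j-1},M^{-j-1})\to(M^{-j},M^{-j-1})\to(M^{-j},M^{-j}),\qquad j\ge1.
\]
It has length $2/M$. For each of its nonzero points there is $j\ge1$ such that one coordinate equals $M^{-j}$ and the maximum norm is at most $M^{1-j}$.

Divide $[0,1]$ into $s+2$ equal phases, each run at constant speed. In the first, $f_k$ follows $k\psi$. In the next $s$ it adds the coordinates of $u_k$, one at a time. In the last it follows $u_k+k\psi$ backwards. The speed bound and (c) are immediate, since $K/M\le1/8$.

Because $\|o-o'\|\le1/3$, the bound $\|\Delta\|\ge\omega$ gives both (a) and (b). If $k=k'$, then $\Delta=a-a'+o-o'$ and both claims hold. Let $k\ne k'$. In a middle phase, one of the first two coordinates is at rest. That coordinate of $\Delta$ lies in $(k-k')/M+\Z+\C-\C$, so \eqref{eq:gap} gives $\|\Delta\|\ge2/(3M)\ge\omega$.

In the first or last phase, $\Delta=g+(k-k')\psi+o-o'$, where $g=a-a'$ or $g=a+u_k-a'-u_{k'}$ respectively. If $g\ne0$, then $\|\Delta\|\ge1-\frac18-\frac13\ge\omega$. If $g=0$, only (a) is needed, and we may assume $\psi\ne0$. With $j$ as above, \eqref{eq:gap} gives $\|\Delta\|\ge\frac23M^{-j}$. Hence
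\[
\|o-o'\|\le\|\Delta\|+KM^{1-j}\le2KM\|\Delta\|.\qedhere
\]
\end{proof}

Let $[z]\in\{0,\dots,m-1\}^s$ be the vector of base $m$ digits of $z\in\Z/Z\Z$, and let $\one=(1,\dots,1)$. To a vertex $v=(t,x,z)$, and to the edge $e$ leaving it with step $b$, assign the lattice points
\[
\pi(v)=3m(2x-t\one)+[z],\qquad
\pi(e)=3m(2x+b-t\one)+[z+c_t|b|_1].
\]
Within a layer, $\pi$ is injective on vertices and injective on edges. Given $t$ and $b$, the vector $\pi(e)-\pi(v)$ depends only on which of the $s$ digits produce a carry. It therefore takes at most $K$ values in each layer. If $v'$ is the head of $e$, then $\pi(v')-\pi(e)=3m(b-\one)$ takes at most $2^s$ values. All these vectors have maximum norm at most $4m$.

Put $T=3hL$. For a route $w$ of slope $p$, define $\Gamma_w:[0,T]\to\R^s$ as follows. Let $e:v\to v'$ be its edge from layer $t$.
\begin{itemize}
\item On $[3ht,3ht+h]$, move from $\pi(v)+o(p)$ to $\pi(e)+o(p)$.
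\item On the \emph{toll interval} $[3ht+h,3ht+2h]$, stay still.
\item On $[3ht+2h,3ht+3h]$, move to $\pi(v')+o(p)$.
\end{itemize}
Each of the two moves uses Lemma~\ref{lem:merge}, rescaled to duration $h$, with one list of displacement vectors for the whole layer. Thus $|\Gamma_w'|\le\lambda$. The \emph{wire} of $w$ is the graph $\{(y,\Gamma_w(y))\}\subset\R\times\R^s$, and $P_w,P_w'$ are its ends. We call $y$ the \emph{height}. Write $J_t=[3ht-h,3ht+h]\cap[0,T]$.

\begin{lemma}\label{lem:layout}
Let routes $w',w''$ have offsets $o',o''$ and pass through $v'=(t,x',z')$ and $v''=(t,x'',z'')$. For $y\in J_t$,
\[
\|\Gamma_{w'}(y)-\Gamma_{w''}(y)\|\ge
\begin{cases}
\omega\|o'-o''\|,&v'=v'',\\
\max(\omega,\,2m\|x'-x''\|),&v'\ne v''.
\end{cases}
\]
In particular, the wires are pairwise disjoint.
\end{lemma}

\begin{proof}
The first case is Lemma~\ref{lem:merge}(a). If $v'\ne v''$, the two routes enter layer $t$ by different edges and leave it by different edges. Each move then has different starting points and different end points for the two routes, so Lemma~\ref{lem:merge}(b) gives the bound $\omega$.

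A vertex $(t,x,z)$ and all its incident edges are sent by $\pi$ into $3m(2x-t\one)+[0,4m-1]^s$. By Lemma~\ref{lem:merge}(c), a route through this vertex stays in $3m(2x-t\one)+[0,4m]^s$ during $J_t$. For $x'\ne x''$, these boxes are at distance $6m\|x'-x''\|-4m\ge2m\|x'-x''\|$.

Finally, distinct routes through one vertex have distinct slopes, and hence distinct offsets. Nothing moves during the toll intervals, so the wires are disjoint.
\end{proof}

\subsection{Potentials}

\begin{proposition}\label{prop:potential}
Fix $\sigma$ and a route $w$. There is a function $\Phi(v,o)$ of a vertex $v$ and a point $o\in\R^s$ with the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item If a route $w'$ with offset $o'$ uses the edge $v\to v'$ from layer $t$, then
\[
\Phi(v',o')-\Phi(v,o')\le\toll_{w'}(t),
\]
with equality if $w'=w$. The left side has absolute value $O(\theta\lambda m)$.
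\item $|\Phi(v,o)-\Phi(v,o')|=O(\theta\lambda)\|o-o'\|$.
\item If $v=(t,x,z)$ and $v'=(t,x',z')$, then $|\Phi(v,o)-\Phi(v',o')|\le\theta\lambda(2sm\|x-x'\|+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $w$ have slope $p$, vertices $v_t=(t,x_t,z_t)$ and steps $b_t$.

\emph{The excess of an edge.} For $v=(t,x,z)$ put
\[
\ell(v)=\sum_{\tau<t}c_\tau|b_\tau|_1+2p\cdot(x-x_t).
\]
Let $\zeta(v)\in\{0,\dots,Z-1\}$ be the residue of $z-z_0-\ell(v)$, so that $\zeta(v_t)=0$. An edge $v\to v'$ from layer $t$ with step $b$ has \emph{excess}
\[
r=c_t|b|_1-\big(\ell(v')-\ell(v)\big)=\sum_{i=1}^s(c_t-2p_i)(b_i-b_{t,i}).
\]
The integer $c_t-2p_i$ is odd, and it is negative exactly when $b_{t,i}=1$. Hence $r=0$ if $b=b_t$, and $r\ge1$ otherwise. By definition,
\begin{equation}\label{eq:zeta}
\zeta(v')\equiv\zeta(v)+r\pmod Z.
\end{equation}

\emph{Dependence on the offset.} For $0\le j<n$, let class $j$ consist of the slopes $q$ with $2^j\le\|q-p\|<2^{j+1}$. Put $\rho_j=\frac12M^{-1}2^{-(j+4)\alpha}$. By Lemma~\ref{lem:offset}, the offsets of class $j$, together with $o(p)$, are $2\rho_j$-separated. For $q$ in class $j$ let
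\[
\chi_q(o)=\max(0,\,1-\|o-o(q)\|/\rho_j).
\]
At any point, at most one $\chi_q$ from each class is nonzero. All of them vanish at $o(p)$. Using Lemma~\ref{lem:saw}, define
\[
U(t,o)=16L+t-\sum_{q\ne p}S_q(t)\chi_q(o).
\]
Class $j$ contributes at most $8L2^{-j}$ to the sum, so $0\le U\le17L$. Its contribution has Lipschitz constant at most $8L2^{-j}/\rho_j=O(L^\alpha)$. Thus $U(t,\cdot)$ is $O(nL^\alpha)$-Lipschitz.

\emph{Definition of $\Phi$.} Put $\Phi=\gamma\ell+\sigma_w\Psi$, where for $v$ in layer $t$
\[
\Psi(v,o)=\begin{cases}\xi U(t,o),&v=v_t,\\ \gamma\zeta(v),&v\ne v_t.\end{cases}
\]
By \eqref{eq:prices}, $0\le\Psi\le\gamma Z=\theta\lambda$, and (P2) holds. Within a layer, $\ell$ changes by at most $2sL\|x-x'\|$, which gives (P3). Along an edge it changes by at most $4sL$, which gives the size bound in (P1).

\emph{The inequality in (P1).} If $\sigma_w=0$, it follows from $r\ge0$, and equality holds along $w$. If $\sigma_w=1$, we must show
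\[
\Psi(v',o')-\Psi(v,o')\le\gamma r+\xi\sigma_{w'},
\]
with equality for $w'=w$. We always have $\Psi(v,o')\ge\gamma\zeta(v)$. There are three cases.

Suppose $v'\ne v_{t+1}$. By \eqref{eq:zeta}, $\Psi(v',o')=\gamma\zeta(v')\le\gamma\zeta(v)+\gamma r$, as required.

Suppose $v'=v_{t+1}$ and $v\ne v_t$. Then $b\ne b_t$, so $\zeta(v)+r$ is a positive multiple of $Z$. Hence $\Psi(v',o')\le\gamma Z\le\gamma\zeta(v)+\gamma r$.

Suppose $v=v_t$ and $v'=v_{t+1}$, so that $r=0$. Let $q$ be the slope of $w'$. If $q=p$, then $w'=w$, and $U$ grows by exactly $1$, which gives equality. If $q\ne p$, then $\chi_q(o')=1$ and $S_q$ grows by $2$. At most $n-1$ other terms of the sum are present, and each drops by at most $1/n$. So $U$ changes by at most $1-2+(n-1)/n<0$.
\end{proof}

\subsection{Every Wire Is a Shortest Path}

Each wire consists of open straight pieces and a closed countable set of \emph{corners}. We count every point of a wire whose height is a multiple of $h$ as a corner. Let $\varphi^0_\sigma=1$ off the wires and $\varphi_\sigma^0=1-2\lambda$ at the corners. On the straight pieces of the wire of $w$, put
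\[
\varphi^0_\sigma=
\begin{cases}
1-\lambda+\toll_w(t)/h&\text{over the $t$th toll interval},\\
(1-\lambda)\big/\sqrt{1+|\Gamma_w'|^2}&\text{elsewhere}.
\end{cases}
\]
Since $\toll_w(t)\le(2s+1)\lambda m\le\lambda h$, the values lie in $[1-2\lambda,1]$. The wires are finitely many disjoint compact sets, so $\varphi^0_\sigma$ is lower semicontinuous. The wire of $w$ has weighted length
\begin{equation}\label{eq:length}
(1-\lambda)T+\sum_t\toll_w(t)=D^0_w+\xi L\sigma_w,
\end{equation}
where $D_w^0$ does not depend on $\sigma$.

\begin{proposition}\label{prop:short}
If $\theta=\theta(d,B)$ is small enough, then for all $\sigma$ and $w$, every Lipschitz curve in $\R^d$ from $P_w$ to $P'_w$ has $\varphi_\sigma^0$-length at least \eqref{eq:length}.
\end{proposition}

\begin{proof}
Take $\Phi$ from Proposition~\ref{prop:potential}, and define $f$ on the union of the wires as follows. If $w'$ has offset $o'$ and vertex $v$ in layer $t$, let $f=\Phi(v,o')$ on the part of its wire over $J_t$. Interpolate linearly over the toll intervals.

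By (P1), $f$ is $O(\theta\lambda)$-Lipschitz in the height along each wire. Next consider two points of different wires at the same height $y$. If $y\in J_t$, then (P2), (P3) and Lemma~\ref{lem:layout} show that their values differ by $O(\theta\lambda)$ times their distance. Over a toll interval their distance is constant and the difference of their values is affine in $y$, so the bound persists. Finally, any two points of the wires can be brought to the same height by sliding one of them along its wire. Since $|\Gamma'_{w'}|\le1$, it follows that $f$ is $O(\theta\lambda)$-Lipschitz on the whole union.

Fix $\theta$ so that $f$ is $\lambda$-Lipschitz, and extend $f$ to $\R^d$ with the same constant. Then
\[
G(y,u)=(1-\lambda)y+f(y,u)
\]
is $1$-Lipschitz and increases along each wire. By (P1), its derivative with respect to arclength along each straight piece is at most $\varphi_\sigma^0$. Equality holds along the wire of $w$, so $G(P'_w)-G(P_w)$ equals \eqref{eq:length}.

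Let $g$ be a Lipschitz curve. We claim that $|(G\circ g)'|\le\varphi^0_\sigma(g)|g'|$ almost everywhere. Off the wires this holds because $G$ is $1$-Lipschitz. On the set of times spent at a given corner, both derivatives vanish almost everywhere. Almost every time spent in a given straight piece is a limit of other such times, so both derivatives can be computed within that piece. There are countably many pieces and corners, and the claim follows. Integrating it completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:family} and \ref{thm:lower}}\label{sec:choice}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
As $B\to\infty$ we have $\alpha\to1$. Fix $B$ with $(d-1)(2d+1)/(1+\alpha d)>\beta_d-\eta$. Put $\lambda=|\log\eps|^{-3}$ and $\xi=6000h\eps$, where $m$ is the largest power of two with
\[
m^{1+\alpha d}\le\eps^{-1}|\log\eps|^{-8}.
\]
Since $n=O(|\log\eps|)$,
\[
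\xi nL^\alpha/\lambda=O(\eps\,m^{1+\alpha d}\,n\lambda^{-2})=O(|\log\eps|^{-1}).
\]
So \eqref{eq:prices} holds for small $\eps$. By \eqref{eq:count}, $|\W|\ge\eps^{-\beta_d+\eta}$ for small $\eps$.

We have $\|\Gamma_w\|\le16mL$, so the wires lie within distance $2T$ of the origin. Shrink the picture by the factor $100T$ and move the origin to $e_1/4$, keeping the values of $\varphi^0_\sigma$. The wires now lie within $1/50$ of $e_1/4$. Since $\xi L/(100T)=20\eps$, Proposition~\ref{prop:short} gives
\[
\dist_{\varphi^0_\sigma}(P_w,P'_w)=D_w+20\eps\sigma_w,\qquad D_w=D^0_w/(100T).
\]
Apply Lemma~\ref{lem:smooth} with the neighborhood $\{|x-e_1/4|<1/20\}$ to obtain $\varphi_\sigma$. This gives (ii). For (iii), note that $|\varphi^0_\sigma-\varphi^0_{\sigma'}|\le\xi/h=6000\eps$ everywhere, and that nearly shortest curves have Euclidean length at most $2$. Part (i) is Proposition~\ref{prop:axioms}.
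\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use Theorem~\ref{thm:family} with $\eta/2$, and choose $\sigma$ uniformly. Let $\mathbb P_\sigma$ be the joint law of the sample with its coordinates, the random choices of the scheme, and all the answers. Only the answers depend on $\sigma$. Given the past, each is a unit Gaussian whose mean changes by $O(\eps)$ when $\sigma$ is replaced by $0$, by (iii). The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)=O(Q\eps^2)$.

Suppose the scheme succeeds. For each $w$, take the points of $X'$ nearest to $P_w$ and $P'_w$ in the Euclidean metric. Each is within $2\eps$ of its target in both metrics. By (ii), their estimated distance is within $6\eps$ of $D_w+20\eps\sigma_w$, which determines $\sigma_w$. So all of $\sigma$ is recovered with probability at least $1/2$. Theorem~\ref{thm:fano} gives $Q\gtrsim|\W|\eps^{-2}$, which exceeds $\eps^{-\beta_d-2+\eta}$ for small $\eps$.
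\end{proof}

\section{Adaptive Recovery}\label{sec:upper}

In this section, constants depend on the parameters of Theorem~\ref{thm:upper}. Fix a small $\delta=2^{-J}$ and a large constant $C_0$. Draw a sample $X$ of $\lceil C_0J\delta^{-d}\rceil$ points. It is $\delta$-dense with probability at least $0.99$.

To \emph{read} a pair is to average $O(J\delta^{-2})$ measurements of it. No pair is read twice. By the subgaussian Azuma--Hoeffding inequality, with probability at least $0.99$ every reading $A(x,y)$ is within $\delta$ of $F(\dist(x,y))$. We work on these two events.

Extend $F$ to an increasing $C$-bilipschitz bijection of $\R$. Put $a=F^{-1}\circ A$ for distinct points, and $a(x,x)=-2C\delta$. Then $a=\dist+O(\delta)$. The scheme does not know the values of $a$, but it can compare any two that it has read.

\subsection{Rulers}

\begin{proposition}\label{prop:ruler}
There is a number $D\in[1/3,1]$ such that, after $O(J|X|)$ readings, the scheme can assign to each pair it reads a value $\len(x,y)\in[0,\infty]$ with the following properties. Always $\len\ge\dist/D$. If $\dist(x,y)\le1/4$, then $\len(x,y)\le\dist(x,y)/D+O(J\delta)$.
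\end{proposition}

\begin{proof}
Fix $x_0\in X$, and let $y_0$ maximize $a(x_0,\cdot)$. Then $D:=\dist(x_0,y_0)\ge\frac12-O(\delta)\ge\frac13$. For $k<J$, let $y_{k+1}$ minimize $\max(a(x_0,z),a(y_k,z))$ over $z\in X$. Comparing with a sample point near a midpoint, and using the triangle inequality, gives $\dist(x_0,y_{k+1})=\frac12\dist(x_0,y_k)+O(\delta)$. Hence $\dist(x_0,y_k)=2^{-k}D+O(\delta)$, uniformly in $k$.

We now define points $z_q$ for $q\in\delta\Z\cap[0,1]$, starting from $z_0=x_0$. If $2^{-k-1}<q\le2^{-k}$, put $q'=2^{-k}-q<2^{-k-1}$. Let $z_q$ minimize $a(x_0,z)$ among those $z\in X$ with $a(y_k,z)\le a(x_0,z_{q'})$. Writing $t=\dist(x_0,z_{q'})$, we have
\[
\dist(x_0,z_q)=\max(0,\dist(x_0,y_k)-t)+O(\delta).
\]
The lower bound is the triangle inequality. For the upper bound, walk from $y_k$ toward $x_0$ along a geodesic for distance $t-C'\delta$, stopping if $x_0$ is reached. A nearby sample point is admissible if the constant $C'$ is large. If $t<C'\delta$, use $y_k$ itself.

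The recursion has depth at most $J+1$, so $\dist(x_0,z_q)=qD+O(J\delta)$. Only pairs containing $x_0$ or some $y_k$ have been read. For a large constant $C''$, the formula
\[
\len(x,y)=\min\{q:a(x_0,z_q)\ge a(x,y)\}+C''J\delta,\qquad\min\emptyset=\infty,
\]
has the required properties.
\end{proof}

The pairs read so far, with lengths $\len$, form a weighted graph on $X$. Its path metric is at least $\dist/D$.

\subsection{Choosing Pairs from Coarse to Fine}

Put $r_j=2^{-j}$ for $5\le j\le j_1$. Here $j_1$ is the last index with $r_j\ge C_2J\delta$, and $C_2\ge144$ is so large that the error in Proposition~\ref{prop:ruler} is at most $r_{j_1}$. Put $\rho_j=\delta$ in case (a) of Theorem~\ref{thm:upper}, and $\rho_j=\sqrt{r_j\delta}$ in case (b). In both cases $\rho_j\le r_j/12$.

Let $Y_j$ and $H_j$ be the initial segments of $X$ of sizes
\[
|Y_j|=\lceil C_0J(r_j/2)^{-d}\rceil,\qquad|H_j|=\lceil C_0J\,r_j^{-1}\rho_j^{1-d}\rceil.
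\]
Then $H_j\subset H_{j+1}$. With probability at least $0.99$, every $Y_j$ is $r_j/2$-dense, and we assume this. A pair has \emph{level} $j$ if it lies in $X\times Y_j$ or in $H_j\times H_j$.

At stage $5$ the scheme reads all pairs of level $5$. At stage $j>5$ it reads those pairs of level $j$ that are already joined by a path of length at most $25r_j$.

\begin{lemma}\label{lem:stages}
After stage $j$, every pair of level $j$ at distance at most $5r_j$ has been read. With probability at least $0.99$, the number of pairs that can be read is $\tO(\delta^{2-2d})$ in case (a) and $\tO(\delta^{-d})$ in case (b).
\end{lemma}

\begin{proof}
We use induction on $j$. Let $j>5$ and $\dist(x,y)\le5r_j$, and choose $u\in Y_{j-1}$ within $r_j$ of $x$. The pairs $(x,u)$ and $(y,u)$ have level $j-1$ and distances at most $r_j$ and $6r_j$, so both have been read. Their lengths sum to at most $7r_j/D+2r_j\le23r_j$. This proves the first claim.

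Conversely, a pair read at stage $j$ is at distance $O(r_j)$. By (A3), the expected number of such pairs of level $j$ is
\[
O\big((|X||Y_j|+|H_j|^2)r_j^d\big)=O\big(J^2(\delta^{-d}+r_j^{d-2}\rho_j^{2-2d})\big).
\]
The term $r_j^{d-2}\rho_j^{2-2d}$ is at most $\delta^{2-2d}$ in case (a). In case (b) it equals $\delta^{1-d}/r_j\le\delta^{-d}$. Sum over $j$, add the readings of the ruler, and apply Markov's inequality.
\end{proof}

\begin{proposition}\label{prop:hubs}
Outside a further event of probability $0.01$, the final path metric equals $\dist/D+O(J^2\delta)$ on $X\times X$.
\end{proposition}

\begin{proof}
Only the upper bound is needed. Write $r=r_{j_1}=O(J\delta)$. Two sample points at distance at most $4r$ are joined through a point of $Y_{j_1}$ by a path of length $O(r)$.

For any other $x,y\in X$, fix a shortest geodesic $g$ between them. Cut $g$, apart from a final piece shorter than $r$, into $O(J)$ arcs with lengths among the $r_j$. We require that the first and last arcs have length $r$, and that adjacent lengths differ by a factor at most $2$. To do this, take the longest list $r,2r,\dots,2^kr,2^kr,\dots,2r,r$ that fits and has $2^kr\le r_5$. Add copies of $2^kr$ while they fit; there are at most $32$. Then insert one arc for each binary digit of the remainder, next to an arc of the same length.

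For an arc of length $r_j$, the $\rho_j$-neighborhood of its middle third contains $\gtrsim r_j/\rho_j$ disjoint balls of radius $\rho_j$. By (A1) it has measure $\gtrsim r_j\rho_j^{d-1}$. Given $x$ and $y$, the other points of $H_j$ miss it with probability $e^{-\Omega(C_0J)}$. For large $C_0$, a union bound over all pairs and arcs shows that, with probability $0.99$, each such neighborhood contains a point of $H_j$. Choose one and call it the \emph{hub} of the arc. A nearest point of $g$ to the hub is its \emph{foot}. The foot lies in the arc, at distance at least $r_j/3-2\rho_j\ge r_j/6$ from both ends.

Consider adjacent arcs, the shorter of length $r_j$. Both hubs lie in $H_j$ and are within $5r_j$ of each other, so the pair has been read. Their distance exceeds the distance between their feet by $O(\delta)$. In case (a) this is the triangle inequality, and in case (b) it is Lemma~\ref{lem:jacobi}. Each of these $O(J)$ edges has a further error $O(J\delta)$ from the ruler. The first and last hubs are within $4r$ of $x$ and $y$. Adding the lengths proves the claim.
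\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:entropy}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the stages above, stopping if the number of readings exceeds the bound of Lemma~\ref{lem:stages}. All the required events hold with probability at least $0.9$. The graph then has diameter $1/D+O(J^2\delta)$. Output $X'=X$ and the path metric divided by its diameter. The error is $O(J^2\delta)$, which is at most $\eps$ if $\delta$ is a small multiple of $\eps|\log\eps|^{-2}$. Each reading costs $\tO(\eps^{-2})$ measurements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Run the scheme of case (a) without noise, at accuracy $\eps/2$. A successful run outputs a weighted graph, which shows that $E(\eps)=\tO(\eps^{2-2d})$.

In an approximating graph with at most $E=E(\eps)$ edges, we may cap the lengths at $2$ and round them up to multiples of $\eps/E$. This changes distances by at most $\eps$. Counting the resulting graphs gives $H(2\eps)=O(E\log(E/\eps))$. It remains to bound $H$ from below.

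Take the family of Theorem~\ref{thm:family}, and a Euclidean $\eps$-net $Y\subset\B$ with $O(\eps^{-d})$ points. Suppose the members $\sigma$ and $\sigma'$ lie in one open Gromov--Hausdorff $\eps$-ball. Then they admit a correspondence of distortion less than $4\eps$. So there is a map $\iota:Y\to Y$ with
\[
|\dist_\sigma(x,y)-\dist_{\sigma'}(\iota x,\iota y)|\le6\eps\qquad(x,y\in Y).
\]
Thus $\sigma'$ and $\iota$ determine each $\dist_\sigma(P_w,P'_w)$ to within $8\eps$, and by (ii) they determine $\sigma$. Each ball therefore contains at most $|Y|^{|Y|}$ members, and
\[
H(\eps)\ge|\W|-O(\eps^{-d}|\log\eps|).
\]
Since $\beta_d>d$ for $d\ge3$ and $\eta$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

The coarse-to-fine strategy suggested in \cite{FMR25} can be carried out, but what it saves depends on more than (A1) and (A2). With bounded curvature, polylogarithmically many readings per net point are enough. Without it, the number of readings is $\eps^{-2d+O(1)}$ in the worst case, with the $O(1)$ between $2$ and $3$, even for metrics whose bilipschitz distortion from the flat one tends to $1$.

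\subsection{Open Questions}
\begin{enumerate}
\item Where in $[\beta_d,2d-2]$ does the entropy exponent lie? The entire gap comes from the factor $Z$ in the construction.
\item Our bits are read from a polynomially small fraction of the pairs. How many measurements are needed if a small constant fraction of the estimates may be wrong?
\item How does the exponent change when the conformal factor has a bounded H\"older norm?
\end{enumerate}

\appendix

\section{Why the examples satisfy (A1)--(A3)}

\begin{proposition}\label{prop:axioms}
Let $\eps$ be small and $\lambda=|\log\eps|^{-3}$. Let $\varphi:\R^d\to[1-2\lambda,1]$ be smooth, with $\varphi(x)=1$ for $|x-e_1/4|\ge1/20$. Then $(\B,\dist_\varphi)$ is a geodesic space of diameter $1$. With normalized Lebesgue measure it satisfies (A1)--(A3), with constants depending only on $d$. The conclusion of (A2) holds whenever $\dist_\varphi(x,y)\ge\eps^2$.
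\end{proposition}

\begin{proof}
Write $\dist=\dist_\varphi$. This is a compact length space, hence geodesic, and
\[
(1-2\lambda)|x-y|\le\dist(x,y)\le|x-y|.
\]
This gives (A1), (A3) and diameter at most $1$. A curve joining $\pm e_2/2$ that meets $\{\varphi<1\}$ has Euclidean length at least $2\sqrt{1/4+1/25}>1.07$. Hence these two points are at distance $1$.

For (A2), let $r=|x-y|\ge\eps^2$. If $r>1/20$, every $z\in\B$ with $|z-y|\le1/100$ satisfies $\dist(x,z)-\dist(y,z)\ge\dist(x,y)-1/50\ge\dist(x,y)/4$.

Now let $r\le1/20$ and $u=(y-x)/r$. After exchanging $x$ and $y$ if necessary, $x\cdot u\le0$. The Euclidean ball of radius $1/100$ about $\frac{19}{20}x+\frac1{10}u$ then lies in $\B$. Every $z$ in it satisfies $|z-x-u/10|\le0.035$. So $|z-x|>r$, and $z-x$ makes an angle less than $0.4$ with $u$.

Follow a shortest path from $x$ to $z$. List its first points $x_0,x_1,\dots$ at Euclidean distances $r,2r,4r,\dots$ from $x$, as long as these distances are at most $|z-x|$, and end the list with $z$. Let $a,b$ be consecutive in the list, and let $\vartheta$ be the angle between them at $x$. Then
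\[
|x-b|+|x-a|(1-\cos\vartheta)\le|x-a|+|a-b|\le\frac{|x-b|}{1-2\lambda}.
\]
Since $|x-b|\le2|x-a|$, we get $\vartheta=O(\sqrt\lambda)$. The list has $O(|\log\eps|)$ terms, so these angles sum to $o(1)$. Thus $x_0-x$ makes an angle at most $1/2$ with $u$, and $|x_0-y|\le r/2$. Finally,
\[
\dist(x,z)=\dist(x,x_0)+\dist(x_0,z)\ge(1-2\lambda)r+\dist(y,z)-\frac r2\ge\dist(y,z)+\frac r4.\qedhere
\]
\end{proof}

\section{Proofs of Two Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The Lipschitz functions $\varphi_i(x)=\inf_y(\varphi^0(y)+i|x-y|)$ increase pointwise to $\varphi^0$. They equal $1$ at distance more than $2\lambda/i$ from the compact set. Fix $x,y\in\B$, and take $\varphi_i$-shortest curves between them. These have Euclidean length at most $2$. After parametrization at constant speed, a subsequence therefore converges uniformly to a curve $g$. For each $k$, lower semicontinuity of length gives $\int_g\varphi_k\,ds\le\lim_i\dist_{\varphi_i}(x,y)$. By monotone convergence, $\dist_{\varphi_i}(x,y)$ increases to $\dist_{\varphi^0}(x,y)$. All these functions are continuous on $\B\times\B$, so the convergence is uniform by Dini's theorem. Now take $i$ large and mollify $\varphi_i$ at a sufficiently small scale.
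\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jacobi}]
Interpolate linearly from $V$ to $V'$ in a parallel frame along $g$, obtaining a normal field $V(t)$. Its derivative $\nabla V$ is normal to $g$ and has norm at most $2\rho/\Delta\le2$. The velocity of $t\mapsto\exp V(t)$ is $\mathcal J(1)$, where $\mathcal J$ is the Jacobi field along $\tau\mapsto\exp(\tau V(t))$ with $\mathcal J(0)=g'(t)$ and $\mathcal J'(0)=\nabla V(t)$. In a parallel frame, $|\mathcal J''|\le\Lambda^2\rho^2|\mathcal J|$. Hence
\[
|\mathcal J(1)|\le|g'+\nabla V|+O_\Lambda(\rho^2)\le1+2\rho^2/\Delta^2+O_\Lambda(\rho^2).
\]
Integrate over $0\le t\le\Delta$.
\end{proof}

\end{document}
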